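# LazyVoQ: The Cost of Searching a Random Codebook That Is Never Generated

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantizer StoVoQ draws $M$ independent codewords in $\mathbb R^d$ from a shared seed, sends the index of the nearest one, and discards the codebook. We ask how much of the codebook has to be generated. Let $\omega$ be the limiting relative error of the debiased quantizer. We give an implementation, LazyVoQ, whose codebook has exactly the prescribed law and whose decoder runs in polynomial time. Its encoder finds the nearest codeword in about $(1+\frac1{1+\omega})^{d/2}$ operations, with no codebook preprocessing. We prove that this exponent is optimal among all implementations with a subexponential decoder, even if computation is free and only reading the seed is charged. For spherical codebooks we determine the whole trade-off between search cost and variance. In particular, polynomial-time search turns $1+\omega$ into $(1+\omega)^2$, and subexponential search does no better. Finding the nearest codeword remains exponentially hard when the decoder is unrestricted.

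## 1 Introduction

We consider the random Voronoi quantizer

$$\mathrm{VQ}(x,\mathcal C_M)=\operatorname{argmin}_{c\in\mathcal C_M}\|x-c\|,$$

where the codewords of $\mathcal C_M=[C_1,\dots,C_M]$ are i.i.d. with a unitarily invariant law $p$. It is the core of the compressor StoVoQ and of its federated version DoStoVoQ [1]. Its bias is radial, so one scalar correction removes it.

The guarantees of [1] rely on a new codebook for every worker and every iteration. This costs no communication, since both sides hold the seed, but generating the codebook costs $Md$ operations. Building a nearest neighbor data structure is at least as expensive.

Only the *law* of the codebook matters, however. The map from seed to codebook is ours to choose, and a good choice might let the encoder generate only the codewords that compete for its input. This leads to our question: **how much of its seed must StoVoQ read?** We answer it in high dimension at a fixed number of bits per coordinate.

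1. **Lazy generation.** About $(1+\frac1{1+\omega})^{d/2}$ operations suffice. This is exponentially smaller than $M$, and is below $2^{d/2}$ at every rate.
2. **A matching lower bound.** No adaptive encoder achieves a smaller exponent, whatever the map from seed to codebook, if the decoder is subexponential. No complexity assumption is used.
3. **The cost–variance curve.** For spherical codebooks, we obtain matching bounds at every smaller search budget.
4. **Unrestricted decoders.** A weaker exponential lower bound holds with no condition on the decoder.

Point 1 combines known tools, discussed in Subsection 2.3. The main contribution is in points 2 to 4.

## 2 LazyVoQ algorithm

We first define the cost of a random codebook. We then describe LazyVoQ, state the results, and compare them with earlier work. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. We write $\bar x=x/\|x\|$, where $\bar 0$ is an arbitrary unit vector.

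### 2.1 Implementations of a random codebook

**A1 (Invariance).** *The law $p$ is unitarily invariant, $\mathbb E\|C_1\|^2=O(d)$, and $\log M=O(d)$. The input $X$ is unitarily invariant and independent of the seed, and $\|X\|^2/d\to1$ in probability.*

**A2 (Limiting radial bias).** *There are constants $r>0$ and $v>r^2$ such that, in probability,*

$$\langle X,\mathrm{VQ}(X,\mathcal C_M)\rangle/d\to r,\qquad \|\mathrm{VQ}(X,\mathcal C_M)\|^2/d\to v.$$

The relative squared error of $r^{-1}\mathrm{VQ}(X,\mathcal C_M)$ then tends to $\omega=v/r^2-1$. The angle between $X$ and its nearest codeword tends to $\theta=\arctan\sqrt\omega$. Both codeword families of [1] are covered.

**Proposition 1.** *Let $X$ be as in A1 and let $d^{-1}\log M\to R\in(0,\infty)$.*

- *If $p$ is uniform on the sphere of radius $\sqrt d$, then A2 holds with $\omega=1/(e^{2R}-1)$.*
- *If $p=\mathcal N(0,s^2\mathrm I_d)$, then A2 holds with $\omega=s^2(1-r)/r^2$, where $r\in(0,1)$ solves $r^2/s^2-r-\log(1-r)=2R$.*

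The proof is in Appendix A.1. We model the seed as an infinite string $\xi$ of independent fair bits, with random access.

**Definition 1.** *A $(q,t)$-implementation consists of:*

- *measurable maps $C_1(\xi),\dots,C_M(\xi)$ which, after a uniformly random reordering, are i.i.d. with law $p$;*
- *an encoder which, given $x$, adaptively reads at most $q$ bits of $\xi$ and returns an index $I\in[M]$;*
- *a decoder which, given $i$, adaptively reads at most $t$ bits and returns $\hat C_i$, with $\mathbb P(\|\hat C_i-C_i\|>1)\le1/M$.*

The last condition is a mild precision requirement, since the relevant norms are of order $\sqrt d$. The direct implementation has $q=M\,\mathrm{poly}(d)$ and $t=\mathrm{poly}(d)$.

Our lower bounds count only bits read. They are uniform over implementations, so they also hold for randomized encoders and for randomly chosen implementations. Our upper bounds also count operations, namely real arithmetic, comparisons and quantile evaluations.

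### 2.2 LazyVoQ definitions and main properties

For $\psi\in[0,\theta]$, put

$$Q(\psi)=\Big(1+\frac{\sin^2\psi}{\omega}\Big)^{d/2},\qquad b(\psi)=\cos\theta\cos\psi,\qquad c(\psi)=\cos\theta\cos(\theta-\psi).$$

**(a) Cells.** Fix a block length $k$ and distinct unit vectors $\mathbf a_1,\dots,\mathbf a_\nu\in\mathbb R^k$, independent of $d$. Cut a vector into $m=\lfloor d/k\rfloor$ blocks, ignoring the remaining coordinates. Its *cell* $w\in[\nu]^m$ lists the nearest $\mathbf a_l$ to each block. The center of the cell is the unit vector $z_w=m^{-1/2}(\mathbf a_{w_1},\dots,\mathbf a_{w_m},0)$.

The *label* of a codeword is one bit followed by its cell. The bit tells whether the codeword lies in a thin shell $\mathcal S_0$ around the radius $\sqrt{vd}$, specified in Lemma 1. By unitary invariance, the $m+1$ letters of a label are independent.

**(b) Counts before codewords.** Consider the tree of label prefixes, and give its root the count $M$. Each node splits its count multinomially among its children, using its own part of the seed. Indices are assigned to labels in lexicographic order. Codeword $i$ is then drawn from $p$ conditioned on its label, using a part of the seed reserved for $i$.

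The result has exactly the law of an i.i.d. sample sorted by label. One descent of the tree gives the label of an index, or the range of indices with a given label.

> **Algorithm 1: LazyVoQ encoder**
>
> **Input:** $x$, seed $\xi$, parameters $\psi\in(0,\theta]$ and $\delta>0$.
>
> 1. List $\mathcal L=\{w:\langle z_w,\bar x\rangle\ge b(\psi)-4\delta\}$.
> 2. For each $w\in\mathcal L$, generate the codewords with label $(1,w)$.
> 3. Return the index of the nearest generated codeword.
>
> For $\psi=0$, return instead the first index with label $(1,\text{cell of }x)$. If there is no candidate, or the operation budget is exhausted, return $1$.

**(c) Finding the nearest codeword.** Let $Q_*=Q(\theta)=(1+\frac1{1+\omega})^{d/2}$.

**Theorem 1.** *Assume A1–A2 and let $\epsilon>0$.*

1. *For suitable parameters, LazyVoQ returns the nearest codeword w.h.p. Its encoder uses at most $Q_*e^{\epsilon d}$ bits and operations, and its decoder uses $\mathrm{poly}(d)$.*
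2. *Every implementation with $q\le Q_*e^{-\epsilon d}$ and $t=e^{o(d)}$ returns the nearest codeword with probability tending to zero.*

**(d) Searching on a smaller budget.** An encoder that reads less must accept a worse codeword. The next result gives the exact loss.

**Theorem 2.** *Consider the spherical codebook of Proposition 1. Let $\psi\in[0,\theta]$ and $\epsilon>0$.*

1. *For suitable parameters, LazyVoQ achieves $\langle\bar X,\bar C_I\rangle\ge c(\psi)-\epsilon$ w.h.p., with encoding cost at most $Q(\psi)e^{\epsilon d}$ and polynomial decoding cost. For $\psi=0$, the encoding cost is also polynomial.*
2. *Every implementation with $q\le Q(\psi)e^{o(d)}$ and $t=e^{o(d)}$ satisfies $\langle\bar X,\bar C_I\rangle\le c(\psi)+\epsilon$ w.h.p.*

In words, the codebook contains a codeword at cosine $\cos\theta$ from the input, but an efficient encoder reaches only $\cos^2\theta$.

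**(e) Unrestricted decoders.** The hardness does not come from the restriction on $t$.

**Theorem 3.** *Assume A1–A2 and let $\epsilon>0$. Whatever $t$ is, an implementation with $q\le Q(\theta/2)e^{-\epsilon d}$ returns the nearest codeword with probability tending to zero.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B. The idea of the latter is as follows. Few seed bits are read on many inputs, and few bits can locate only few codewords. Every other bit is read on a small set of inputs. By isoperimetry, such a set meets only a negligible part of the neighborhood of a typical codeword.

### 2.3 Related works

**Spherical filters.** Product codes and the enumeration in step 1 come from Becker, Ducas, Gama and Laarhoven [4]. For a *stored* spherical codebook, the query time $(1+\cos^2\theta)^{d/2}$ is due to Laarhoven [11, Theorem 2, with $\beta=\cos\theta$ at the critical density]. That data structure first processes all $M$ points. Theorem 1 removes this pass and shows that the exponent is then optimal.

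**Implicit random objects.** Recursive splitting of counts is a standard way to access a huge random object; see Goldreich, Goldwasser and Nussboim [7]. Space partitions are used to accelerate channel simulation in [8]. The quantizer PRQ [12] regenerates a codeword from its index, but encodes by exhaustive search or through a materialized codebook. Our scheme for $\psi=0$ is a form of posterior sampling, and its loss parallels the factor two of Blau and Michaeli [5].

**Nearest neighbor lower bounds.** Expansion arguments appear in [13]. The sharp trade-offs of [2] concern list-of-points structures or at most two probes. Those of [10] concern hashing and filtering, and use the same rearrangement inequality as we do. Our bounds allow arbitrary adaptive algorithms with exponentially many probes. They exploit the randomness of the memory, and do not imply lower bounds for stored data structures.

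**Random oracles.** Learning frequently asked queries goes back to Impagliazzo and Rudich [9]. The closest proof technique is that of Garg, Gunn and Wang [6]. They combine it with an entropy bound and hypercontractivity to rule out black-box constructions of pseudorandom codes. We follow this outline, but need sharp exponents for a different problem. Moreover, an approximate encoder may use an unknown, seed-dependent part of the codebook. We handle this with a separate stopping time for each codeword.

## 3 LazyVoQ within DoStoVoQ

A search that sometimes misses the nearest codeword can still be exactly unbiased. Take any implementation of the spherical codebook, and a shared Haar orthogonal matrix $O$. Run the encoder on $\sqrt d\,O^\top\bar x$, let $U$ be the direction of $\hat C_I$, and set

$$\mathrm{Comp}(x)=\kappa^{-1}\|x\|\,OU,\qquad \kappa=\mathbb E\langle\bar x,OU\rangle.$$

The constant $\kappa$, assumed nonzero, does not depend on $x$. The norm is transmitted separately, as in [1, Appendix D.1].

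**Corollary 1.** *For every $x$, we have $\mathbb E\,\mathrm{Comp}(x)=x$ and $\mathbb E\|\mathrm{Comp}(x)-x\|^2=(\kappa^{-2}-1)\|x\|^2$. With subexponential decoding, the optimal limiting relative variance at encoding cost $Q(\psi)$, in the sense of Theorem 2, is*

$$\omega_\psi=\frac{1+\omega}{\cos^2(\theta-\psi)}-1.$$

*In particular, $\omega_\theta=\omega$ and $\omega_0=(1+\omega)^2-1$.*

*Proof.* As in [1, Theorem 1], the mean is fixed by every orthogonal map fixing $x$, so it is collinear with $x$. The choice of $\kappa$ gives both identities.

It remains to apply Theorem 2 with $U$ in place of $\bar C_I$. In LazyVoQ, all codewords are decoded accurately w.h.p. (Appendix A.4). In any implementation, the expected number of inaccurate decodings is at most one. Hence w.h.p. none of them has cosine above $c(\psi)$ with the input. A negative $\kappa$ is handled by negating the encoder's input. ∎

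With independent seeds and rotations, the workers' compressors are independent, unbiased and of bounded relative variance. These are the properties on which the convergence results of [1, Section 3] rest.

## 4 Numerical values

Table 1 evaluates the limiting formulas for spherical codebooks.

**Table 1.** Costs are given as $d^{-1}\log_2q$. Exhaustive search has the exponent in the first column.

| Bits per coordinate | Optimal cost (Th. 1) | Lower bound, any decoder (Th. 3) | Variance $\omega$ | Polynomial-time variance $\omega_0$ |
|---|---|---|---|---|
| 0.5 | 0.292 | 0.099 | 1 | 3 |
| 1 | 0.404 | 0.132 | 0.333 | 0.778 |
| 2 | 0.477 | 0.154 | 0.067 | 0.138 |
| 4 | 0.499 | 0.161 | 0.0039 | 0.0079 |

**Limitations.** The results are asymptotic, their constants depend on $\epsilon$, and we report no experiments. The lower bounds concern i.i.d. codebooks and say nothing about structured ones. We do not know whether Theorem 1(2) holds for exponential decoders.

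## A Proofs of the upper bounds

### A.1 Notations and preliminary results

Let $\sigma$ be the uniform probability on the unit sphere, and let $\operatorname{cap}(a)=\sigma\{u:\langle u,e\rangle\ge a\}$ for a unit vector $e$. We write $f\doteq g$ when $f/g=e^{o(d)}$. Put

$$\alpha=\cos\theta,\qquad N=(1-\alpha^2)^{-d/2},\qquad \Delta(a,b,c)=1-a^2-b^2-c^2+2abc.$$

Call $(a,b,c)\in(0,1)^3$ *admissible* if $a>bc$, $b>ac$, $c>ab$ and $\Delta(a,b,c)>0$.

We use the standard cap and wedge estimates (see [4, Section 2]), which hold locally uniformly in the parameters. For $a\in(0,1)$,

$$\operatorname{cap}(a)\doteq(1-a^2)^{d/2},\qquad \operatorname{cap}(a)\le(1-a^2)^{(d-1)/2}.$$

For an admissible triple and unit vectors with $\langle e,x\rangle=b$,

$$\sigma\{u:\langle u,e\rangle\ge a,\ \langle u,x\rangle\ge c\}\doteq\Big(\frac{\Delta(a,b,c)}{1-b^2}\Big)^{d/2}.\tag{1}$$

For $0<\psi<\theta$, the addition formulas show that $(\alpha,b(\psi),c(\psi))$ is admissible and that

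$$\Delta(\alpha,b(\psi),c(\psi))=(1-\alpha^2)^2,\qquad (1-b(\psi)^2)^{d/2}=Q(\psi)/N.\tag{2}$$

Both identities also hold at the endpoints. At an admissible triple, $\Delta$ is strictly decreasing in each variable.

*Proof of Proposition 1.* For the sphere, the cap estimate shows that the largest cosine tends to $\sqrt{1-e^{-2R}}$.

For the Gaussian, associate with each codeword $y=\langle C,\bar X\rangle/\sqrt d$ and $h=\|C\|^2/d-y^2$. By Cramér's theorem, this pair obeys a large deviation principle with the convex good rate function

$$J(y,h)=\tfrac12\big[(y^2+h)/s^2-1-\log(h/s^2)\big].$$

Hence w.h.p. all $M$ pairs lie in any given neighborhood of $\{J\le R\}$, and any given open set meeting $\{J<R\}$ contains one of them. The pair of the nearest codeword therefore tends to the unique minimizer of $(1-y)^2+h$ on $\{J\le R\}$. The Lagrange conditions hold at $y=r$, $h=s^2(1-r)$, with the positive multiplier $2s^2(1-r)/r$. Finally, $\omega=h/r^2$. ∎

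**Lemma 1.** *Assume A1–A2. There is $\epsilon_d\to0$ such that the shells*

$$\mathcal S_j=\big\{y:\big|\|y\|-\sqrt{vd}\big|\le\epsilon_d\sqrt d+j\big\},\qquad j=0,1,2,$$

*contain the nearest codeword w.h.p. and satisfy $N_j:=Mp(\mathcal S_j)\doteq N$.*

*Proof.* A2 provides $\epsilon_d$. Fix a small $\delta>0$. W.h.p. some codeword of $\mathcal S_0$ has cosine at least $\alpha-\delta$ with $X$. Thus $N_0\operatorname{cap}(\alpha-\delta)\ge1/2$ for large $d$.

W.h.p. no codeword of $\mathcal S_2$ has cosine at least $\alpha+\delta$, since it would be closer than the nearest one. The number of such codewords is binomial, so its mean $N_2\operatorname{cap}(\alpha+\delta)$ tends to zero. Let $\delta\to0$. ∎

### A.2 Choice of the block code

In this subsection, $\sigma$, $\operatorname{cap}$ and $\doteq$ refer to dimension $k\to\infty$.

**Lemma 2.** *Fix $0<\psi<\theta$ and a small $\delta>0$, and write $b=b(\psi)$, $c=c(\psi)$. For large $k$, there are $\nu=\lfloor k^{-1}(1-\alpha^2)^{-k/2}\rfloor$ distinct unit vectors with the following properties, where $\mathbf a(u)$ is the one nearest to $u$.*

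1. *Outside a set of $u$ of measure $\delta$, we have $\langle u,\mathbf a(u)\rangle\ge\alpha-\delta$.*
2. *Outside a set of $y$ of measure $\delta$, the set $E(y)=\{u:\langle u,y\rangle\ge c-\delta,\ \langle\mathbf a(u),y\rangle\ge b\}$ has measure at least $2(1-\alpha^2)^{k/2}$.*

*Proof.* Draw the vectors independently from $\sigma$. By Fubini's theorem and Markov's inequality, it suffices to check that each property holds with probability tending to one at a fixed point. The first fails with probability at most $\exp(-\nu\operatorname{cap}(\alpha-\delta))\to0$.

For the second, call $l$ *close* if $\langle\mathbf a_l,y\rangle\in[b,b+k^{-1/2}]$. The number $L$ of close indices is binomial, with

$$\mathbb EL\doteq\big((1-b^2)/(1-\alpha^2)\big)^{k/2}\to\infty.$$

By (1), for each close $l$ the wedge $\{u:\langle u,\mathbf a_l\rangle\ge\alpha,\ \langle u,y\rangle\ge c-\delta\}$ contains a set $E_l$, depending only on $\mathbf a_l$ and $y$, of a common measure

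$$\mu\doteq\big(\Delta(\alpha,b,c-\delta)/(1-b^2)\big)^{k/2}.$$

Remove from $E_l$ the points with $\langle u,\mathbf a_{l'}\rangle\ge\alpha$ for some $l'\ne l$. The expected total measure removed is at most $\nu\operatorname{cap}(\alpha)\,\mu\,\mathbb EL=o(\mu\,\mathbb EL)$. The remainders are disjoint subsets of $E(y)$. With probability tending to one, therefore,

$$\sigma(E(y))\ge\tfrac12\mu\,\mathbb EL\doteq\big(\Delta(\alpha,b,c-\delta)/(1-\alpha^2)\big)^{k/2}.$$

This suffices, because $\Delta(\alpha,b,c-\delta)>(1-\alpha^2)^2$ by (2). ∎

### A.3 Proof of Theorems 1(1) and 2(1)

Choose $\delta$ small, then $k$ large, and use the code of Lemma 2. For $\psi\in\{0,\theta\}$, only its first property is needed. We first work with exact real variates.

Write the directions of a codeword and of $X$ as $\bar G$ and $\bar Y$, where $G,Y$ are standard Gaussian vectors with blocks $G_j,Y_j$. Since $\mathbb E\|G_1\|/\sqrt k\to1$, we may assume

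$$\mathbb E\langle G_1,\mathbf a(\bar G_1)\rangle>(\alpha-4\delta)\sqrt k.\tag{3}$$

**Cost for $\psi>0$.** The score $\langle z_w,\bar x\rangle$ is a sum over blocks, so the best completion of any prefix is known. A depth-first search can therefore visit only prefixes of members of $\mathcal L$. It takes $\mathrm{poly}(d)(1+|\mathcal L|)$ operations.

Each cell is listed with probability $\operatorname{cap}(b(\psi)-4\delta)$, independently of the codebook. There are $\nu^m\le N$ cells and, on average, $N_0$ codewords in $\mathcal S_0$. By (2), the expected cost is at most $Q(\psi)e^{O(\delta)d}$. By Markov's inequality, the budget $Q(\psi)e^{\epsilon d}$ suffices w.h.p.

**The case $\psi=\theta$.** The nearest codeword $C_*$ has a uniform direction. By (3) and the law of large numbers, the center $z$ of its cell satisfies $\langle\bar C_*,z\rangle\ge\alpha-4\delta$ w.h.p. Given $C_*$ and $\langle\bar X,\bar C_*\rangle$, the component of $\bar X$ orthogonal to $C_*$ has a uniform direction. Hence w.h.p.

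$$\langle\bar X,z\rangle\ge\alpha(\alpha-4\delta)-o(1)\ge b(\theta)-4\delta.$$

So the cell is listed, and $C_*$ is returned.

**The case $0<\psi<\theta$.** Call block $j$ *good* if $\bar Y_j$ satisfies Lemma 2(2). Call a codeword *suitable* if it lies in $\mathcal S_0$ and $\bar G_j\in E(\bar Y_j)$ for every good $j$. Given $Y$, the number of suitable codewords is binomial with mean at least $2^mN_0/N\to\infty$. So one exists w.h.p.

Consider the first suitable codeword in the i.i.d. ordering. Given $Y$, its blocks are independent Gaussians, conditioned on $\bar G_j\in E(\bar Y_j)$ when $j$ is good. Apply the law of large numbers to the i.i.d. pairs $(Y_j,G_j)$ so defined. W.h.p. this codeword has cosine at least $c(\psi)-4\delta$ with $X$, and its cell center has cosine at least $b(\psi)-4\delta$. It is therefore a candidate. All candidates have norm $\sqrt{vd}(1+o(1))$, so the returned one has cosine at least $c(\psi)-4\delta-o(1)$.

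**The case $\psi=0$.** The encoder makes one descent of the tree. Let $\pi_w$ be the probability of cell $w$. The encoder finds no candidate with probability at most

$$\sum_w\pi_we^{-N_0\pi_w}\le\nu^m/N_0\le k^{-m}N/N_0\to0.$$

Otherwise, $G$ and $Y$ are independent samples from the same cell. For such a pair, Jensen's inequality and (3) give

$$\mathbb E\langle G_1,Y_1\rangle=\mathbb E\big\|\mathbb E[G_1\mid\mathbf a(\bar G_1)]\big\|^2>k(\alpha-4\delta)^2.$$

By the law of large numbers, the cosine is at least $(\alpha-4\delta)^2$ w.h.p. This suffices, since $c(0)=\alpha^2$.

### A.4 Finite precision

Generate each multinomial split by successive binomials, and each conditioned Gaussian block by rejection. Generate all binomial, Gaussian and radial variates by inversion from uniform variables, each occupying its own part of the seed. This defines the exact codebook.

The algorithms read only $d^2$ digits of each uniform variable, and allow $d^2$ trials per rejection sampler. Within these limits there are $e^{O(d)}$ uniform variables in all.

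Let $\zeta=2^{-d^2}$ and let $\hat V$ be the truncation of a uniform variable $V$. For nondecreasing $\phi\in L^2(0,1)$, summing over dyadic intervals gives

$$\mathbb E\big[|\phi(V)-\phi(\hat V)|;\ \zeta\le V\le1-\zeta\big]\le\zeta\big(\phi(1-\zeta)-\phi(\zeta)\big)\le2\sqrt\zeta\,\|\phi\|_2.$$

For the radius, the average of $\|\phi\|_2$ over the shell bit is $O(\sqrt d)$ by A1. A binomial variate has at most $M$ thresholds. Each block cell has a fixed positive probability, and its boundary lies in finitely many hyperplanes.

By a union bound, outside an event of probability $e^{-\Omega(d^2)}$, no count or rejection decision changes, no sampler runs out of trials, and $\max_i\|\hat C_i-C_i\|\le e^{-\Omega(d^2)}$. This gives the decoding guarantee.

Finally, given the norms, the cosines of i.i.d. codewords with $X$ are independent with density $O(\sqrt d)$. So w.h.p. the squared distances from $X$ to the codewords of $\mathcal S_0$ differ pairwise by at least $M^{-3}$. Truncation then leaves the encoder's answer unchanged. ∎

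## B Proofs of the lower bounds

### B.1 Three lemmas

For an admissible triple $(a,b,c)$, define

$$Kg(u)=\int g(x)\,\mathbf 1\{\langle u,x\rangle\ge c\}\,\mathrm d\sigma(x).$$

We use the Baernstein–Taylor inequality [3]: among sets $A,B$ of given measures, $\int_AK\mathbf 1_B\,\mathrm d\sigma$ is largest for concentric caps.

**Lemma 3.** *Write $\Delta=\Delta(a,b,c)$. There are numbers*

$$\Lambda_a\doteq\Big(\frac{\Delta}{1-a^2}\Big)^{d/2},\qquad \Lambda_b\doteq\Big(\frac{\Delta}{1-b^2}\Big)^{d/2}$$

*such that, for every $L\ge1$ and every $g$ with values in $[0,1]$ and $\int g\le L\operatorname{cap}(b)$,*

$$\int(Kg-L\Lambda_a)_+\le\Lambda_b\int g.$$

*Proof.* Dividing $g$ by $L$ reduces to $L=1$. It suffices to prove $\int_AKg\le\Lambda_a\sigma(A)+\Lambda_b\int g$ for every $A$. The left side equals $\int g\,K\mathbf 1_A$, so for fixed $\int g$ it is maximized by an indicator $g=\mathbf 1_B$. By [3], we may take $A$ and $B$ to be caps centered at $e$. Then $\langle x,e\rangle\ge b$ on $B$.

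Fix any unit vector $x$, let $z=\langle x,e\rangle$, and consider the set

$$\{u:\langle u,x\rangle\ge c,\ \langle u,e\rangle\ge a\max(1,z/b)\}.\tag{4}$$

Put $\mu=(a-bc)/(c-ab)>0$. Every point of (4) has cosine at least

$$H(z)=\frac{c+\mu a\max(1,z/b)}{\sqrt{1+\mu^2+2\mu z}}$$

with $x+\mu e$. The function $H$ decreases for $z\le b$, and increases for $z\ge b$ because $a/b>c$. Direct computation gives $1-H(b)^2=\Delta/(1-b^2)$. So (4) has measure at most $\Lambda_b:=\operatorname{cap}(H(b))$. Exchanging $(a,u)$ with $(b,x)$ gives the analogous bound $\Lambda_a$.

Now split the pairs $(u,x)\in A\times B$ with $\langle u,x\rangle\ge c$ into two classes. Those with $\langle u,e\rangle/a\ge\langle x,e\rangle/b$ satisfy (4), and have total measure at most $\Lambda_b\sigma(B)$. The others satisfy the exchanged condition, and have total measure at most $\Lambda_a\sigma(A)$. ∎

Let $Y(A)$ be the number of codewords in $\mathcal S_2$ whose direction lies in $A$.

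**Lemma 4.** *If the set $A_Z$ is determined by an $n$-bit function $Z$ of the seed, then*

$$\mathbb EY(A_Z)\le n+2N_2\,\mathbb E\sigma(A_Z).$$

*Proof.* For a fixed string $z$, the count $Y(A_z)$ is binomial with mean $N_2\sigma(A_z)$. Hence $\mathbb E\,2^{Y(A_z)-2N_2\sigma(A_z)}\le1$. Summing over $z$ gives $\mathbb E\,2^{Y(A_Z)-2N_2\sigma(A_Z)}\le2^n$. Apply Jensen's inequality. ∎

The events bounded below depend on $X$ only through $\bar X$ and $I$. By conditioning on $\|X\|$, we may therefore take the encoder to be deterministic, with input $x\sim\sigma$. We also let it read exactly $q\ge1$ bits.

An *item* is either a seed address or an index in $[M]$. A run of the encoder *touches* the addresses it reads and the index it returns. Let $B_j(\xi)$ be the set of inputs whose run touches item $j$. Then

$$\sum_j\sigma(B_j)\le q+1.\tag{5}$$

An *observer* draws independent uniform inputs $x_1,x_2,\dots$ and runs the encoder on them in turn, reading one bit per step. Let $\mathcal F_n$ be generated by all these inputs and the first $n$ bits read. Let $T_n$ be the set of items touched by step $n$.

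**Lemma 5.** *Let $\beta\ge\operatorname{cap}(b)$, $n=q\lfloor d^2/\beta\rfloor$ and $\lambda=\beta\Lambda_a/\operatorname{cap}(b)$. Then $f(u)=\sum_{j\notin T_n}(K\mathbf 1_{B_j}(u)-\lambda)_+$ satisfies*

$$\mathbb E\int f\le(q+1)(\Lambda_b+e^{1-d^2}).$$

*Proof.* Condition on $\xi$. An item with $\sigma(B_j)\le\beta$ contributes at most $\Lambda_b\sigma(B_j)$, by Lemma 3. An item with $\sigma(B_j)>\beta$ escapes the observer with probability at most $e^{1-d^2}$, and then contributes at most $\sigma(B_j)$. Sum using (5). ∎

### B.2 Proof of Theorems 1(2) and 2(2)

Both follow from the next statement.

**Proposition 2.** *Assume A1–A2. Let $0<\psi<\theta$ and $\epsilon>0$. If $q\le Q(\psi)$ and $t=e^{o(d)}$, then*

$$\mathbb P\big(C_I\in\mathcal S_0,\ \langle\bar X,\bar C_I\rangle\ge c(\psi)+\epsilon\big)\to0.$$

For Theorem 1(2), choose $\psi<\theta$ with $Q(\psi)\ge Q_*e^{-\epsilon d}$. Then $c(\psi)<\alpha$, whereas the nearest codeword lies in $\mathcal S_0$ w.h.p. and has cosine tending to $\alpha$.

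For Theorem 2(2), all codewords lie in $\mathcal S_0$. If $\psi<\theta$, apply the proposition with a slightly larger angle. If $\psi=\theta$, the claim follows from A2.

*Proof of Proposition 2.* We may assume that $\epsilon$ is small. Use the admissible triple $a=\alpha$, $b=b(\psi)$, $c=c(\psi)+\epsilon/3$, and write $Q=Q(\psi)$. By (2), we have $\Delta(a,b,c)<(1-\alpha^2)^2$. So there is $\gamma>0$ such that, for large $d$,

$$\Lambda_a\le e^{-3\gamma d}/N,\qquad \Lambda_b\le e^{-3\gamma d}/(NQ),\qquad \operatorname{cap}(b)\doteq Q/N.\tag{6}$$

Call $i$ *accurate* if $\|\hat C_i-C_i\|\le1$. The expected number of inaccurate indices is at most one. Let $U_i$ be the direction of $\hat C_i$, and set

$$E_i=\{I=i,\ \hat C_i\in\mathcal S_1,\ \langle x,U_i\rangle\ge c+\epsilon/3\}.$$

For large $d$, the probability in the proposition is at most $\operatorname{cap}(c)+\sum_i\mathbb P(E_i)$.

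Let $\tau_i$ be the transcript of the decoder on $i$. Let $D_i$ consist of the addresses it reads, together with the index $i$. Define the martingale

$$w_i(n)=\mathbb P(E_i\mid\mathcal F_n,\tau_i).$$

It is at most $\operatorname{cap}(c)$, and it vanishes unless $\hat C_i\in\mathcal S_1$. Given $(\mathcal F_n,\tau_i)$, the observer's next bit is either known or fair. Hence

$$w_i(n+1)\le2w_i(n).\tag{7}$$

**1. Resampling.** Suppose $i\notin T_n$. Obtain $\xi'$ from $\xi$ by redrawing the bits at the addresses in $D_i\setminus T_n$. Conditioning on transcripts fixes the bits read and leaves all others fair. So the law of $\xi'$ given $(\mathcal F_n,\tau_i)$ equals the law of $\xi$ given $\mathcal F_n$ alone.

If the run on $(x,\xi)$ returns $i$, then the run on $(x,\xi')$ either reads a redrawn bit or also returns $i$. In both cases it touches $D_i\setminus T_n$. Therefore

$$w_i(n)\le\sum_{j\in D_i\setminus T_n}\int_{\langle x,U_i\rangle\ge c+\epsilon/3}\mathbb P(x\in B_j\mid\mathcal F_n)\,\mathrm d\sigma(x).$$

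If moreover $i$ is accurate and $w_i(n)>0$, then $C_i\in\mathcal S_2$ and the domain of integration lies in $\{\langle x,\bar C_i\rangle\ge c\}$. In that case

$$w_i(n)\le\sum_{j\in D_i\setminus T_n}\mathbb E[K\mathbf 1_{B_j}(u)\mid\mathcal F_n]\Big|_{u=\bar C_i}.\tag{8}$$

**2. Few indices are large at each scale.** Let $h_\ell=2^{-\ell}$, and let $L=O(d)$ be the first integer with $h_L\le e^{-\gamma d}/N$. For $0\le\ell\le L+1$, put $\beta_\ell=e^{2\gamma d}Qh_\ell$. This exceeds $\operatorname{cap}(b)$ for large $d$. Let $n_\ell,\lambda_\ell,f_\ell$ be given by Lemma 5. By (6),

$$n_{\ell+1}\le\frac{2d^2e^{-2\gamma d}}{h_\ell},\qquad \lambda_\ell\le e^{-\gamma d+o(d)}h_\ell\le\frac{h_\ell}{2t+2},\qquad \mathbb E\int f_\ell\le\frac{4e^{-3\gamma d}}N.$$

For $\ell\le L$, define

$$A_\ell=\Big\{u:\max_{n\le n_{\ell+1}}\mathbb E[f_\ell(u)\mid\mathcal F_n]\ge\frac{h_\ell}{2t+2}\Big\}.$$

Doob's maximal inequality, applied for each $u$, gives

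$$\mathbb E\sigma(A_\ell)\le e^{-3\gamma d+o(d)}/(Nh_\ell).$$

Call $i$ *$\ell$-large* if it is accurate and $w_i(n)\ge h_\ell$ for some $n\in[n_\ell,n_{\ell+1}]$. For such $n$ and every $j\notin T_n$, we have $K\mathbf 1_{B_j}\le\lambda_\ell+f_\ell$. The sum in (8) has at most $t+1$ terms. So an $\ell$-large index either belongs to $T_{n_{\ell+1}}$ or is counted by $Y(A_\ell)$.

Given the observer's inputs, $A_\ell$ is determined by $n_{\ell+1}$ bits. Lemma 4 yields

$$\mathbb E\,\#\{\ell\text{-large indices}\}\le2n_{\ell+1}+2N_2\,\mathbb E\sigma(A_\ell)\le e^{-2\gamma d+o(d)}/h_\ell.\tag{9}$$

**3. Stopping.** Order the pairs $(\ell,n)$, with $0\le\ell\le L$ and $n_\ell\le n\le n_{\ell+1}$, lexicographically. For each $i$, stop at the first pair with $w_i(n)\ge h_\ell$, and call its time $\rho_i$. If there is no such pair, put $\rho_i=n_{L+1}$. Optional stopping gives $\mathbb P(E_i)=\mathbb Ew_i(\rho_i)$.

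If we stop at level $\ell$, then $w_i(\rho_i)\le2h_\ell$. Indeed, this is trivial at the first pair. If the previous pair is $(\ell,n-1)$, it follows from (7). If the previous pair is $(\ell-1,n)$, it follows from $h_{\ell-1}=2h_\ell$. If we never stop, then $w_i(\rho_i)<h_L$.

We now sum separately over inaccurate indices, accurate indices that never stop, and those that stop at each level. By (9),

$$\sum_i\mathbb P(E_i)\le\operatorname{cap}(c)+N_2h_L+2(L+1)e^{-2\gamma d+o(d)}\to0.\qquad∎$$

### B.3 Proof of Theorem 3

We replace the decoder's transcript by Talagrand's convex distance inequality [14, Theorem 4.1.1], in the following form. Let $\mathcal N,\mathcal E$ be events in a finite product probability space. Suppose that each $\xi'\in\mathcal N$ has nonnegative weights $y$, with $\|y\|_2\le1$, such that $\sum_{j:\xi_j\ne\xi'_j}y_j\ge s$ for all $\xi\in\mathcal E$. Then $\mathbb P(\mathcal N)\mathbb P(\mathcal E)\le e^{-s^2/4}$.

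We may assume that the encoder uses only finitely many addresses, since aborting beyond a sufficiently large address changes its output with probability at most $1/d$. We may also assume that $\epsilon$ is small.

Take $\delta$ small relative to $\epsilon$. Use the admissible triple $a=b=b(\theta/2)$, $c=\alpha-2\delta$, and write $Q=Q(\theta/2)$. By (2) and the symmetry of $\Delta$,

$$\Lambda:=\Lambda_a=\Lambda_b\le e^{O(\delta)d}/(NQ),\qquad \operatorname{cap}(c)\le e^{O(\delta)d}/N.$$

Apply Lemma 5 with $\beta=\operatorname{cap}(b)$, so that $\lambda=\Lambda$ and $n\le Ne^{-\epsilon d+o(d)}$. Put

$$\eta=e^{-\epsilon d/3}/N,\qquad A=\{u:\mathbb E[f(u)\mid\mathcal F_n]>\eta\}.$$

By Markov's inequality, $\mathbb E\sigma(A)\le e^{-2\epsilon d/3+O(\delta)d}$.

Condition on $\mathcal F_n$ and fix $u\notin A$. For items $j\notin T_n$, let $\phi_j(\xi)=K\mathbf 1_{B_j(\xi)}(u)$. These numbers sum to at most $(q+1)\operatorname{cap}(c)$. Splitting each at height $\Lambda$ gives

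$$\|\phi\|_2\le\sqrt{\Lambda(q+1)\operatorname{cap}(c)}+f(u)\le\eta+f(u).$$

Thus $\mathcal N=\{\|\phi\|_2\le3\eta\}$ has conditional probability at least $1/2$.

Let $\mathcal E_u$ be the event that $\phi_i>3\eta(d+1)$ for some index $i\notin T_n$. Two runs on the same input agree until they read a differing bit, so

$$\phi_i(\xi)\le\phi_i(\xi')+\sum_{j:\xi_j\ne\xi'_j}\phi_j(\xi').$$

Talagrand's inequality therefore applies with weights $\phi_j(\xi')/(3\eta)$ and $s=d$. It gives $\mathbb P(\mathcal E_u\mid\mathcal F_n)\le2e^{-d^2/4}$.

A ball of radius $\delta$ on the sphere has measure $e^{-O(d)}$. So w.h.p. the set $V=\{u\notin A:\mathcal E_u\text{ occurs}\}$ has less than half that measure. Work on this event, and suppose that an index $i\notin T_n$ satisfies

$$\sigma\{x\in B_i:\langle x,\bar C_i\rangle\ge\alpha-\delta\}>3\eta(d+1).$$

Then $\mathcal E_u$ occurs for every $u$ within distance $\delta$ of $\bar C_i$. Hence $\bar C_i$ belongs to the set $A'$ of points whose $\delta$-ball is at least half covered by $A$. The set $A'$ is determined by $\mathcal F_n$, and $\sigma(A')\le2\sigma(A)$ by Markov's inequality.

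Every index contributes at most $\operatorname{cap}(c)$, so Lemma 4 gives

$$\mathbb P\big(C_I\in\mathcal S_0,\ \langle\bar X,\bar C_I\rangle\ge\alpha-\delta\big)\le o(1)+3\eta(d+1)N_0+\operatorname{cap}(c)\big(2n+4N_2\,\mathbb E\sigma(A)\big).$$

The right side tends to zero when $\delta$ is small enough. By Lemma 1 and A2, the nearest codeword satisfies both conditions on the left w.h.p. It is therefore returned with probability tending to zero. ∎
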